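\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\yf}{y_{\mathrm{fused}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{The Value of a Trusted Computation Game with Commitment\\ and the Sample Size for the Maximum Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
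\maketitle

\begin{abstract}
A sensor keeps $n$ entries of a dataset and asks a compromised computer to evaluate a function of the whole dataset. The attacker minimizes the mean squared distance between the sensor's output and a private target, on which no bound is known. The sensor makes no payments, but can commit to a protocol. We determine the value of this game for every computation: the least worst-case root mean square error equals the least uniform error in approximating the function by sums of functions of $n$ entries. For Boolean functions, the sample size is therefore exactly the approximate degree. We then study the maximum eigenvalue and the maximum singular value of a large matrix with entries in $[-1,1]$. For normalized error $\epsilon$, we prove that $\epsilon^{-3/2}$ entries are necessary and sufficient, up to logarithmic factors, and that this is achieved with polynomially many arithmetic operations. An unaided sensor needs order $\epsilon^{-4}$ entries. The saving depends on the attacker acting in its own interest. We show that every protocol that saves a power of $1/\epsilon$ with a non-adaptive sample has exponentially large error, on some dataset, against an attacker who does not.
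\end{abstract}

\section{Introduction}

A small device can collect much more data than it can store or process. It may hand the data to a central computer and keep only a sample, but it must then decide what use to make of an answer that could have been manipulated. Bopardikar, Speranzon and Langbort~\cite{BSL} modeled this situation as a game. An attacker in control of the computer wants the sensor to adopt a private target $y_A$, and the sensor outputs a convex combination of the computer's answer and its own estimate. They gave conditions on $y_A$ under which iterated best response converges. They left open how the sample should be drawn, and how its size trades off against the success of the scheme for a concrete computation such as the maximum eigenvalue.

\smallskip

This paper asks how much data the sensor must keep in order to obtain an accurate answer for \emph{every} target. We use quadratic costs as in~\cite{BSL}, but let the sensor commit to an arbitrary protocol, and we evaluate it on the worst dataset. The answer is that the variance of the sensor's estimate can be removed entirely by the attacker, in the attacker's own interest, while the bias cannot be removed at all. The sample size thus becomes a question about polynomial approximation, which we solve for the maximum eigenvalue up to logarithmic factors.

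\smallskip

The problem is related to \emph{rational proofs}~\cite{AM}, in which a prover is led to the correct answer by a payment; see~\cite{KPST,AGMP} for later developments. Our attacker is not paid and cares about the output itself. The \emph{game of coding}~\cite{NCM} also exploits a rational adversary, using redundant reports and an acceptance threshold. In mechanism design without transfers, Kattwinkel et al.~\cite{KNPW} show that, with two opposed agents, incentive compatibility makes the expected decision independent of an agent's report. Our protocol has the same feature. It combines martingale control variates~\cite{HG} with the round structure of the sum-check protocol~\cite{LFKN}. The link between expected outputs of query algorithms and polynomials is standard~\cite{BBCMW,KLW}.

\smallskip

The problem is also related to \emph{eigenvalue estimation from sampled entries}. For a symmetric $N\times N$ matrix with bounded entries, error $\epsilon N$ can be achieved from $\epsilon^{-4}$ entries up to logarithmic factors, and this is optimal for non-adaptive sampling~\cite{BDDMR,SW}; see~\cite{MWW} for recent refinements. Our exponent $3/2$ is the counterpart, for a problem of effective size $\epsilon^{-2}$, of the exponent $3/4$ in the approximate degree of surjectivity and $k$-distinctness~\cite{She,BKT,MTZ}. Our upper bound adapts Sherstov's idea~\cite{She} of expanding an outer approximating polynomial and then approximating each of its terms. Our lower bound uses a measure supported on squares, in the manner of \v{S}palek's dual polynomial~\cite{Spa}.

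\subsection{Main Contributions}

The contributions are three-fold. All of them concern a sensor that can commit and an attacker with a quadratic cost and an unrestricted private target.

\smallskip

First, for every computation and every way of retaining data with finitely many fair coins, we show that the value of the game is the square of the least worst-case bias of a local estimator (Theorem~\ref{thm:value}). In our protocols the attacker has a unique best response, and it does not depend on $y_A$. If the sensor keeps $n$ entries, the value is the squared error of best approximation by sums of functions of $n$ entries (Corollary~\ref{cor:degree}).

\smallskip

Second, we determine the sample size for the maximum eigenvalue and singular value of a matrix with entries in $[-1,1]$ (Theorem~\ref{thm:eig}). If $\epsilon$ is small and both dimensions are at least $\epsilon^{-2}\ln(1/\epsilon)$, the least number $n$ of entries that gives normalized error $\epsilon$ satisfies
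\[
c\,\epsilon^{-3/2}\ln^{-21/8}(1/\epsilon)\;\le\; n\;\le\; C\,\epsilon^{-3/2}\ln^{3/2}(1/\epsilon).
\]
This is fewer than the order $\epsilon^{-2}$ entries needed even to \emph{verify} a claimed answer against an arbitrary attacker (Remark~\ref{rem:verify}).

\smallskip

Third, in the same regime we identify the price of the saving (Theorem~\ref{thm:exposure}). If the sample is non-adaptive and the error stays polynomially bounded in $1/\epsilon$ when the attacker ignores its own cost, then $\epsilon^{-4}$ entries are needed, up to logarithmic factors. This applies to convex fusion rules of the kind used in~\cite{BSL}, whenever the local estimate is polynomially bounded.

\subsection{Paper Organization}

Section~\ref{sec:problem} defines the game and the protocol. Section~\ref{sec:eq} computes the best response and the value. Section~\ref{sec:eig} treats the maximum eigenvalue, and Section~\ref{sec:exposure} treats protocols with bounded exposure. Section~\ref{sec:conclusion} lists open questions.

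\section{Problem Formulation}\label{sec:problem}

The data $d$ lie in a known set $\mathcal D$, and the sensor wants $y=g(d)\in\real^k$. It draws private coins $\omega$ uniformly from $\{-1,1\}^T$, keeps $\hat d=S(\omega,d)$, and uploads $d$. We call $S$ the \emph{retention scheme}. If $d$ is a finite array and $\hat d$ consists of at most $n$ of its entries, at positions determined by $\omega$, we say that the sensor \emph{retains $n$ entries}.

\smallskip

A \emph{protocol} $\Pi$ has a fixed finite number of rounds. In each round the attacker sends a real vector and the sensor replies. At the end the sensor outputs $\yf\in\real^k$. The replies and the output are arbitrary functions of $\omega$, $\hat d$, the earlier messages, and possibly finitely many further coins. The sensor commits to $\Pi$ in advance.

\smallskip

The attacker knows $d$ and $\Pi$, does not know the coins, and has a private target $y_A\in\real^k$. A strategy $\sigma$ chooses each message as a function of the replies so far. This includes any tampering with the stored data. Randomizing cannot lower the attacker's cost, so we take $\sigma$ to be deterministic. The costs are
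\[
J_D(\sigma)=\E\norm{\yf-y}^2,\qquad J_A(\sigma)=\E\norm{\yf-y_A}^2,
\]
where $\norm{\cdot}$ is the Euclidean norm and the expectation is over the coins. Both costs are finite. We call $\sigma$ an \emph{$\eta$-best response} if $J_A(\sigma)\le\inf J_A+\eta$.

\begin{definition}[Risk and value]
The \emph{risk} of a protocol is
\[
\risk(\Pi)=\sup_{d\in\mathcal D,\ y_A\in\real^k}\ \inf_{\eta>0}\ \sup\{J_D(\sigma):\sigma\text{ is an $\eta$-best response}\}.
\]
We write $V(S)$ for the infimum of the risk over protocols that use $S$, and $V_n$ for the infimum over all schemes and protocols that retain $n$ entries.
\end{definition}

Thus ties are resolved against the sensor, and best responses need not exist. Let $\sigma_0$ be the \emph{silent} strategy, which sends $0$ in every round, and let $Y_0$ be the output against it.

\smallskip

A \emph{local estimator} is any function $\hat y=F(\omega,\hat d)$ with values in $\real^k$. Algorithm~\ref{algo} turns a local estimator into a protocol. The sensor reveals its coins one at a time, and the attacker may place a bet on each coin before it is revealed.

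\begin{algorithm}[h]
\caption{Hedged Fusion}\label{algo}
\begin{algorithmic}
\STATE \textbf{Assumes:} the sensor holds $\omega$ and a local estimate $\hat y=F(\omega,\hat d)$.
\FOR{$t=1,\dots,T$}
\STATE The attacker sends $\bar y_t\in\real^k$.
\STATE The sensor reveals $\omega_t$.
\ENDFOR
\RETURN $\yf=\hat y-\sum_{t=1}^T\omega_t\bar y_t$
\end{algorithmic}
\end{algorithm}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Equilibrium Strategies}\label{sec:eq}

In this section we compute the attacker's best response to Algorithm~\ref{algo} and show that no other protocol has a smaller risk. For fixed $d$, put
\[
p(d)=\E\hat y,\qquad \Delta_t=\E[\omega_t\hat y\mid\omega_1,\dots,\omega_{t-1}].
\]
The attacker knows $d$, so it can compute $\Delta_t$ at the start of round $t$.

\begin{theorem}[Value of the game]\label{thm:value}
For every $\mathcal D$, $g$ and $S$, the following hold.
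\begin{enumerate}
\item In Algorithm~\ref{algo}, for every $d$ and $y_A$, the unique best response is $\bar y_t=\Delta_t$. It gives $\yf=p(d)$ for every value of the coins. Every $\eta$-best response has $J_D\le\norm{p(d)-y}^2+\eta$.
\item Every protocol satisfies $\norm{\E Y_0-g(d)}^2\le\risk(\Pi)$ for all $d\in\mathcal D$.
\item The value of the game is
\[
V(S)=\inf_F\ \sup_{d\in\mathcal D}\ \norm{\E F(\omega,S(\omega,d))-g(d)}^2 .
\]
\end{enumerate}
\end{theorem}

The bets cannot move the mean of the output. They can only change its variance, which both players dislike equally. Conversely, an attacker with a distant target cares almost only about the mean, so no protocol can afford to have a biased mean on offer.

\begin{proof}
1. Any function of one fair sign is affine in that sign. The increments of the martingale $\E[\hat y\mid\omega_1,\dots,\omega_t]$ are therefore $\omega_t\Delta_t$, and
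\[
\yf=p(d)+\sum_t\omega_t(\Delta_t-\bar y_t).
\]
Both $\Delta_t$ and $\bar y_t$ depend only on $\omega_1,\dots,\omega_{t-1}$, so the summands have mean zero and are orthogonal. With $\mathcal E(\sigma)=\sum_t\E\norm{\Delta_t-\bar y_t}^2$, we get
\begin{equation}\label{eq:aligned}
J_A=\norm{p(d)-y_A}^2+\mathcal E(\sigma),\qquad J_D=\norm{p(d)-y}^2+\mathcal E(\sigma).
\end{equation}
The first claim follows.

2. Fix $d$, a number $\rho>\sqrt{\risk(\Pi)}$ and a unit vector $u$. Let $y_A=y+au$ with $a>0$. Every strategy satisfies
\[
J_A=J_D-2a\,u^T(\E\yf-y)+a^2 .
\]
By the definition of the risk, some $1$-best response $\sigma$ has $J_D(\sigma)\le\rho^2$. Its bias has norm at most $\rho$, so $J_A(\sigma)\ge a^2-2a\rho$. Since $J_A(\sigma)\le J_A(\sigma_0)+1$,
\[
u^T(\E Y_0-y)\le\rho+\frac{J_D(\sigma_0)+1}{2a}.
\]
Neither $Y_0$ nor $J_D(\sigma_0)$ depends on $a$. Let $a\to\infty$, maximize over $u$, and let $\rho$ decrease to $\sqrt{\risk(\Pi)}$.

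3. Part 1 gives the upper bound on $V(S)$. The silent strategy does not depend on $d$, so the average of $Y_0$ over any further coins is a local estimator. Part 2 then gives the lower bound.
\end{proof}

Now let $d$ be a finite array. Let $\mathcal P_n$ be the set of finite sums of $\real^k$-valued functions, each of which depends on at most $n$ entries.

\begin{corollary}[Sample size and degree]\label{cor:degree}
For every $g$,
\[
V_n=\inf_{p\in\mathcal P_n}\ \sup_{d\in\mathcal D}\norm{p(d)-g(d)}^2 .
\]
The value is the same if the sensor may instead read $n$ true entries adaptively during the protocol.
\end{corollary}

\begin{proof}
Write $p\in\mathcal P_n$ as $\sum_\omega p_\omega$, adding zero terms so that there are $2^T$ of them. Retain the entries on which $p_\omega$ depends and take $\hat y=2^Tp_\omega(d)$. Then $\E\hat y=p(d)$, and part 1 of Theorem~\ref{thm:value} applies.

Conversely, the proof of part 2 also applies to adaptive reading, so it suffices to show that $\E Y_0\in\mathcal P_n$. Fix all coins. For each sequence of at most $n$ positions, multiply $Y_0$ by the indicator that exactly this sequence is read. The product depends only on the entries at those positions. Sum over sequences and average over the coins.
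\end{proof}

For example, a sample mean has $V_1=0$ and a sample covariance matrix has $V_2=0$. For binary data, $\mathcal P_n$ consists of the polynomials of degree at most $n$. The least $n$ with $V_n\le1/9$ for a Boolean function is thus its approximate degree. Deciding whether any of $N$ binary readings is an alarm takes $\Theta(\sqrt N)$ entries, by~\cite{NS}. By~\cite{BBCMW}, $2q$ entries suffice for any Boolean function that a quantum algorithm computes with $q$ queries and error probability at most $1/3$.

\begin{remark}[Role of the assumptions]
The best response in Algorithm~\ref{algo} remains optimal for every convex cost, by Jensen's inequality. It remains the only optimal strategy if the cost is strictly convex. The lower bound uses the absence of a known bound on $y_A$, and this cannot be dropped. If $\mathcal D$ is finite and $y_A$ is bounded, the sensor can ask for the whole dataset back, compare one random entry, and add sufficiently large zero-mean noise when it finds a mismatch. That threat must grow with the bound on $y_A$.
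\end{remark}

\section{Analysis of the Maximum Eigenvalue}\label{sec:eig}

In this section and the next, $g$ is either of the following computations:
\[
g(d)=\frac{\opn{d}}{\sqrt{NM}}\quad\text{on }[-1,1]^{N\times M},\qquad
g(d)=\frac{\lambda_{\max}(d)}{N}\quad\text{on symmetric }d\in[-1,1]^{N\times N}.
\]
Here $\opn{d}$ is the maximum singular value, and $M=N$ in the second case. The lower bounds need the following assumption.

\begin{assumption}[Large dataset]\label{as:large}
We have $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant, and $\min(N,M)\ge\epsilon^{-2}\ln(1/\epsilon)$.
\end{assumption}

\begin{theorem}[Sample size for the maximum eigenvalue]\label{thm:eig}
For either computation, the following hold.
\begin{enumerate}
\item Under Assumption~\ref{as:large}, $V_n\le\epsilon^2$ implies $n\ge c\,\epsilon^{-3/2}\ln^{-21/8}(1/\epsilon)$.
\item For all $N,M$ and $0<\epsilon\le1/2$, an instance of Algorithm~\ref{algo} has risk at most $\epsilon^2$ and retains $n\le C\epsilon^{-3/2}\ln^{3/2}(1/\epsilon)$ entries. It has $O(n\ln(N+M))$ rounds. Given a table of $\mathrm{poly}(1/\epsilon)$ constants that depend only on $\epsilon$, the sensor uses $\mathrm{poly}(1/\epsilon,\ln(N+M))$ real arithmetic operations, and the attacker's best response uses $\mathrm{poly}(1/\epsilon,N,M)$.
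\end{enumerate}
\end{theorem}

Both parts rest on approximating the largest coordinate of a vector in the Euclidean unit ball by a polynomial. We establish the required results first.

\subsection{Preliminary Approximation Results}

We write $\sinc x=(\sin x)/x$ and use three classical facts.
\begin{itemize}
\item \emph{Bernstein's inequality}~\cite{Boas}. If $f$ is entire of exponential type at most $B$ and belongs to $L^q(\real)$, where $q\in\{1,\infty\}$, then $\norm{f^{(j)}}_q\le B^j\norm{f}_q$.
\item \emph{Markov's inequality}~\cite{DL}. A polynomial $U$ of degree $j$ satisfies $\max_{[0,1]}|U'|\le2j^2\max_{[0,1]}|U|$.
\item \emph{The Paley--Wiener--Schwartz theorem}~\cite[Theorem 7.3.1]{Hor}. If an entire function on $\mathbb C^R$ is bounded by a polynomial in $\norm z$ times $e^{B\norm{\operatorname{Im}z}}$, then its Fourier transform is supported in the Euclidean ball of radius $B$.
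\end{itemize}

\begin{lemma}[Degree lower bound]\label{lem:lower}
For every sufficiently small $\delta>0$ there is an integer $1\le R\le\delta^{-2}$ with the following property. If a real polynomial $P$ on $\real^R$ satisfies $|P(x)-\norm{x}_\infty|\le\delta$ whenever $\norm x\le1$, then
\[
\deg P\ge c\,\delta^{-3/2}\ln^{-21/8}(1/\delta).
\]
\end{lemma}

\begin{proof}
Set
\[
m=\lceil4\log_2(1/\delta)\rceil,\qquad h=40\delta,\qquad R=\Big\lfloor\frac{\delta}{h^3m^6}\Big\rfloor,\qquad \beta=\frac1{4ehm}.
\]

\emph{Step 1: a bounded function with bounded spectrum.} Let $f(x)=P(x\sinc\norm x)$. The argument of $P$ lies in the unit ball, so $|f|\le2$ on all of $\real^R$. Since $0\le1-|\sinc a|\le a^2/6$,
\begin{equation}\label{eq:cube}
|f(x)-\norm x_\infty|\le\delta+h^3m^6R/6\le2\delta\qquad\text{for }x\in[0,hm^2]^R.
\end{equation}
The function $\sinc\sqrt{z^Tz}$ is entire on $\mathbb C^R$. Its modulus is at most $e^{\norm{\operatorname{Im}z}}$, because $|\operatorname{Im}\sqrt{z^Tz}|\le\norm{\operatorname{Im}z}$. Hence $\widehat f$ is supported in the ball of radius $\deg P$.

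\emph{Step 2: two measures that almost agree at low frequencies.} Let $m+J$ be binomial with parameters $2m$ and $1/2$. Let $\mu_0$ and $\mu_1$ be the laws of $h(m^2-J^2)$ given that $J$ is odd and even, respectively. Both are supported in $[0,hm^2]$. Put $\nu=\mu_1-\mu_0$. A finite difference of order $2m$ annihilates polynomials of lower degree, so
\[
\int x^j\,d\nu=2\,\E\big[(-1)^Jh^j(m^2-J^2)^j\big]=0\qquad(0\le j<m).
\]
Fix a real even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa_\beta(x)=\beta\kappa(\beta x)$. Expand $\kappa_\beta(x-v)$ in $v$ by Taylor's formula and integrate against $\nu$. The terms of order below $m$ vanish. Bernstein's inequality and $m!\ge(m/e)^m$ then give
\[
\norm{\nu*\kappa_\beta}_1\le2\,\frac{(hm^2)^m}{m!}\,(2\beta)^m\norm\kappa_1\le2^{1-m}\norm\kappa_1\le C\delta^4 .
\]
The finite signed measure $\nu'=\nu-\nu*\kappa_\beta$ has a Fourier transform that vanishes on $[-\beta,\beta]$.

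\emph{Step 3: a univariate polynomial of low degree.} Define
\[
G(s)=\int f\,d(\mu_0+s\nu')^{\otimes R}.
\]
The coefficient of $s^j$ is a sum of integrals $\int f\,d\pi$, where $\pi$ is a product measure with $j$ factors equal to $\nu'$. The transform $\widehat\pi(\xi)$ vanishes unless the $j$ corresponding coordinates of $\xi$ all exceed $\beta$ in modulus. It therefore vanishes on the ball of radius $\beta\sqrt j$.

Suppose that $\beta\sqrt j>\deg P$. Choose an even Schwartz function $\chi$ whose transform is supported in that ball and equals $1$ near the support of $\widehat f$. Then $f=f*\chi$ and $\chi*\pi=0$, so $\int f\,d\pi=0$. Consequently,
\begin{equation}\label{eq:degG}
\deg G\le(\deg P/\beta)^2 .
\end{equation}

\emph{Step 4: this polynomial is steep.} Let $\gamma=2\binom{2m}{m}4^{-m}\ge m^{-1/2}$. The measure $\mu_1$ has mass $\gamma$ at $hm^2$. The measure $\mu_0$ has no mass there, and has mass $2\gamma m/(m+1)\ge\gamma$ at the next possible value $h(m^2-1)$. For $s\in[0,1]$, draw $x$ from the probability measure $(\mu_0+s\nu)^{\otimes R}$. Then $\norm x_\infty=hm^2$ with probability $1-(1-\gamma s)^R$, and $\norm x_\infty<h(m^2-1)$ with probability at most $(1-\gamma)^R$. Therefore
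\[
\big|\E\norm x_\infty-hm^2+h(1-\gamma s)^R\big|\le hm^2(1-\gamma)^R\le\delta
\]
for small $\delta$. Replacing $\nu$ by $\nu'$ changes the integral of $f$ by at most $2((1+C\delta^4)^R-1)\le\delta$. Together with~\eqref{eq:cube}, this shows that $U=(hm^2-G)/h$ satisfies
\[
|U(s)-(1-\gamma s)^R|\le4\delta/h=0.1\qquad(0\le s\le1).
\]
Thus $|U|\le1.1$ on $[0,1]$, $U(0)\ge0.9$, and $U(1/(\gamma R))\le0.5$; here $\gamma R\ge1$ for small $\delta$. Markov's inequality gives $2.2(\deg G)^2\ge0.4\gamma R$. By~\eqref{eq:degG},
\[
(\deg P)^4\ge c\beta^4\gamma R\ge c\,\delta^{-6}m^{-21/2}.\qedhere
\]
\end{proof}

For a real symmetric matrix $X$, let $\lambda_+(X)=\max(\lambda_{\max}(X),0)$, and let $\norm X_F$ be the Frobenius norm.

\begin{lemma}[Trace polynomial]\label{lem:upper}
For each integer $K\ge16$ there are an integer $L\le C(K\ln K)^{3/2}$ and real weights $w(l_1,\dots,l_r)$ such that
\begin{equation}\label{eq:P}
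P(X)=\sum_{r\ge1}\ \sum_{\substack{l_1,\dots,l_r\ge1\\ l_1+\dots+l_r\le L}}w(l_1,\dots,l_r)\prod_{i=1}^r\tr X^{l_i}
\end{equation}
satisfies $|P(X)-\lambda_+(X)|\le8/K$ for every real symmetric $X$, of any size, with $\norm X_F\le1$.
\end{lemma}

\begin{proof}
Put $\delta=1/K$. Let $\lambda=(\lambda_i)$ be the vector of eigenvalues of $X$, so that $\norm\lambda\le1$. We use the thresholds $\tau\in\{2\delta,3\delta,\dots,K\delta\}$.

\emph{Step 1: a smooth step at each threshold.} Let $m=\lceil2\log_2K\rceil$, and let $\kappa$ be the probability density proportional to $\sinc(2Kx)^{2m}$. We have $\sinc(v)^{2m}\ge2/3$ for $|v|\le m^{-1/2}$, so the normalizing factor is at most $\frac32K\sqrt m$. Since $\sqrt m\,4^{-m}\le2^{-m}\le\delta^2$,
\[
\kappa(x)\le\tfrac32\,\delta\,(\delta/x)^2\qquad\text{for }|x|\ge\delta .
\]
In particular, the mass outside $[-\delta,\delta]$ is at most $3\delta^2$. Define
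\[
\phi_\tau(x)=\Big(\int_{-\tau}^{x-\tau}\kappa(v)\,dv\Big)^2 .
\]
On the real line $0\le\phi_\tau\le1$, and the bounds on $\kappa$ give
\begin{equation}\label{eq:step}
\phi_\tau(x)\le\delta x^2\quad(x\le\tau-\delta),\qquad \phi_\tau(x)\ge1-\delta\quad(x\ge\tau+\delta).
\end{equation}
Since $\tau-\delta\ge\delta$, it also follows that $\phi_\tau(x)\le K^2x^2$ for all real $x$. The function $\phi_\tau$ is entire of exponential type at most $B=8mK$ and has a double zero at $0$. Applying Bernstein's inequality to its Taylor coefficients yields
\begin{equation}\label{eq:growth}
|\phi_\tau(z)|\le B^2|z|^2e^{B|z|}\qquad(z\in\mathbb C).
\end{equation}

\emph{Step 2: testing whether some eigenvalue exceeds the threshold.} Let $W$ be a sum of independent Bernoulli variables with means $\phi_\tau(\lambda_i)$. Then $\E W\le K^2$. Put $R=9K^2$ and $D=\lceil3K\ln K\rceil$, so that $8D\le R$. With $T_D$ the Chebyshev polynomial, define
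\[
q(s)=T_D\Big(\frac{R+1-2s}{R-1}\Big)\Big/T_D\Big(\frac{R+1}{R-1}\Big).
\]
The denominator is at least $\frac12e^{2D/\sqrt R}\ge K^2/2$. Thus $q(0)=1$ and $|q|\le2\delta^2$ on $[1,R]$. For $s>R$, the bound $|T_D(x)|\le(2|x|)^D$, valid for $|x|\ge1$, gives
\[
|q(s)|\le2\delta^2(8s/R)^D\le2\delta^2e^s .
\]
Also $\E[e^W\mathbf 1_{W>R}]\le e^{-R}\,\E e^{2W}\le e^{-R+(e^2-1)K^2}\le1$. Hence $\Phi_\tau(\lambda):=\E q(W)$ satisfies
\[
|\Phi_\tau(\lambda)-\Pr(W=0)|\le4\delta^2\le\delta .
\]
By~\eqref{eq:step}, $1-\Phi_\tau(\lambda)$ is within $2\delta$ of $\mathbf 1\{\tau\le\lambda_+\}$ whenever $|\tau-\lambda_+|\ge\delta$. At most two thresholds remain, and for those the difference is at most $1+\delta$. Finally, $\delta\sum_\tau\mathbf 1\{\tau\le\lambda_+\}$ is within $2\delta$ of $\lambda_+$. Adding these errors gives
\begin{equation}\label{eq:Psi}
\Big|\delta\sum_\tau\big(1-\Phi_\tau(\lambda)\big)-\lambda_+\Big|\le2\delta+2\delta(1+\delta)+2\delta\le7\delta .
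\end{equation}

\emph{Step 3: truncation.} Write $q(s)=\sum_{j\le D}a_j\binom sj$. The $a_j$ are the finite differences of $q$ at $0$, so $a_0=1$ and $|a_j|\le2^j$. Taking expectations,
\[
\Phi_\tau(\lambda)=\sum_{j\le D}a_j\sum_{|I|=j}\ \prod_{i\in I}\phi_\tau(\lambda_i).
\]
This formula makes $z\mapsto\Phi_\tau(z\lambda)$ an entire function. Each product involves at most $D$ \emph{distinct} eigenvalues, so $\sum_{i\in I}|\lambda_i|\le\sqrt D$. Also $\sum_{|I|=j}\prod_{i\in I}\lambda_i^2\le1$. For $|z|=2$, the bound~\eqref{eq:growth} therefore gives
\[
|\Phi_\tau(z\lambda)|\le\sum_{j\le D}(8B^2)^je^{2B\sqrt D}\le2(8B^2)^De^{2B\sqrt D}=:\Lambda .
\]
Let $L=\lceil\log_2(K\Lambda)\rceil$. Both $B$ and $D$ are $O(K\ln K)$, so $L\le C(K\ln K)^{3/2}$. By Cauchy's estimates, dropping the powers of $z$ above $L$ changes the value at $z=1$ by at most $\Lambda2^{-L}\le\delta$. Let $P$ be the result of making this truncation in $\delta\sum_\tau(1-\Phi_\tau)$. By~\eqref{eq:Psi}, its error is at most $8\delta$.

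\emph{Step 4: the weights.} Write $\ln(1+u\phi_\tau(x))=\sum_{l\ge1}c_{\tau,l}(u)x^l$ as a formal power series. Each $c_{\tau,l}$ is a polynomial of degree at most $l/2$. Let $\mathcal A$ be the linear functional that sends $u^j$ to $a_j$ for $j\le D$ and to $0$ otherwise. Then, as power series in $z$,
\[
\Phi_\tau(z\lambda)=\mathcal A\prod_i\big(1+u\phi_\tau(z\lambda_i)\big)=\mathcal A\exp\Big(\sum_{l\ge1}c_{\tau,l}(u)\,z^l\tr X^l\Big).
\]
Expanding the exponential shows that $P$ has the form~\eqref{eq:P}, with
\begin{equation}\label{eq:w}
w(l_1,\dots,l_r)=-\frac{\delta}{r!}\sum_\tau\mathcal A\big(c_{\tau,l_1}\cdots c_{\tau,l_r}\big).\qedhere
\end{equation}
\end{proof}

\subsection{Necessary Sample Size}\label{sec:nec}

We first describe an embedding that handles both computations. For the singular value, let $N_1=N$ and let $M_1$ be the largest power of two not exceeding $M$. For the eigenvalue, let $N_1=\lceil N/2\rceil$ and let $M_1$ be the largest power of two not exceeding $\lfloor N/2\rfloor$. Given $b\in[-1,1]^{N_1\times M_1}$, let $d(b)$ be $b$ or $\big(\begin{smallmatrix}0&b\\ b^T&0\end{smallmatrix}\big)$, respectively, padded with zeros. In both cases $N_1\ge N/2$, $M_1\ge M/4$, and
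\begin{equation}\label{eq:embed}
g(d(b))=\theta\,\frac{\opn b}{\sqrt{N_1M_1}},\qquad \theta=\sqrt{\frac{N_1M_1}{NM}}\in[1/3,1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eig}, part 1]
By Corollary~\ref{cor:degree}, some $p\in\mathcal P_n$ is uniformly within $2\epsilon$ of $g$. Let $\delta=10\epsilon$, and take $R$ from Lemma~\ref{lem:lower}. Assumption~\ref{as:large} gives $R\le M_1$, so there are orthogonal vectors $H_1,\dots,H_R\in\{-1,1\}^{M_1}$, namely rows of a Hadamard matrix.

Given $x\in\real^R$ with $\norm x\le1$, draw the rows of $b$ independently. Each row equals $H_r$ with probability $x_r^2$ and is zero with the remaining probability. Every term of $p(d(b))$ depends on at most $n$ rows of $b$. Hence
\[
P(x)=\theta^{-1}\,\E\,p(d(b))
\]
is a polynomial in $x$ of degree at most $2n$.

Let $\hat x_r^{\,2}$ be the fraction of rows equal to $H_r$, with $\hat x_r\ge0$. Orthogonality and~\eqref{eq:embed} give $g(d(b))=\theta\max_r\hat x_r$. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. The Chernoff bound therefore gives
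\[
\Pr\big(\max_r|\hat x_r-|x_r||\ge3\epsilon\big)\le2Re^{-9N_1\epsilon^2}\le2R\epsilon^{9/2}\le\epsilon .
\]
Thus $\E|\max_r\hat x_r-\norm x_\infty|\le4\epsilon$, and $|P(x)-\norm x_\infty|\le2\epsilon/\theta+4\epsilon\le\delta$. Lemma~\ref{lem:lower} now bounds $2n$ from below.
\end{proof}

\subsection{Sufficient Sample Size}

It remains to estimate the trace polynomial without bias. We use products of entries along closed walks, a standard way to estimate traces; see, for example,~\cite{KV}.

\begin{proof}[Proof of Theorem~\ref{thm:eig}, part 2]
For the two computations take, respectively,
\[
X=\frac1{\sqrt{2NM}}\begin{pmatrix}0&d\\ d^T&0\end{pmatrix},\qquad X=\frac{d+I}{2N}.
\]
Then $\norm X_F\le1$, and $g(d)$ equals $\sqrt2\,\lambda_+(X)$ or $2\lambda_+(X)-1/N$. Each entry of $X$ depends on at most one entry of $d$. Pad $X$ with zeros so that its size $Q$ is a power of two, with $Q\le2(N+M)$. Apply Lemma~\ref{lem:upper} with $K=\lceil16/\epsilon\rceil$. By Theorem~\ref{thm:value}, it suffices to construct a local estimator with mean $P(X)$ and then apply the relevant affine map.

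\emph{The estimator.} The first $L$ coins select a subset $\{s_1<\dots<s_r\}$ of $\{1,\dots,L\}$. Put $s_0=0$ and $l_i=s_i-s_{i-1}$. Nonempty subsets correspond bijectively to the terms of~\eqref{eq:P}. The next $L\log_2Q$ coins select independent uniform indices $v_1,\dots,v_L\in\{1,\dots,Q\}$. Let $Z_i$ be the product of the $l_i$ entries of $X$ along the closed walk
\[
v_{s_{i-1}+1}\to v_{s_{i-1}+2}\to\dots\to v_{s_i}\to v_{s_{i-1}+1}.
\]
The estimator is
\[
\hat y=2^L\,w(l_1,\dots,l_r)\prod_{i=1}^rQ^{l_i}Z_i,
\]
and $\hat y=0$ for the empty subset. It uses at most $L$ entries, at positions determined by the coins. Given the subset, the $Z_i$ are independent and $\E[Q^{l_i}Z_i]=\tr X^{l_i}$. Hence $\E\hat y=P(X)$. The number of rounds is $L(1+\log_2Q)$.

\emph{Operation counts.} The table holds the numbers $a_j$ and the coefficients of $c_{\tau,l}$ for $l\le L$. The sensor evaluates one weight by~\eqref{eq:w}, one product of at most $L$ entries, and the sum in Algorithm~\ref{algo}.

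The attacker needs the conditional mean of $\hat y$ given any prefix of the coins, since $\Delta_t$ is half the difference of two such means. Suppose first that the prefix determines the subset. The indices are then still independent. The conditional mean of each $Z_i$ is a trace $\tr(A_1XA_2X\cdots A_{l_i}X)$, where the diagonal matrices $A_j$ hold the conditional laws of the indices on that walk.

Otherwise the prefix has length $j<L$. The conditional mean is then $2^j$ times the sum of those terms of~\eqref{eq:P} whose subsets agree with the prefix. For each $\tau$, run a dynamic program over pairs $(s,r)$, where $s$ is the last selected element and $r$ is the number of selected elements. A step from $s$ to $s+l$ multiplies the stored polynomial in $u$ by $c_{\tau,l}(u)\tr X^l$. Only steps and final states that agree with the prefix are allowed. Applying $-\delta\mathcal A/r!$ and summing gives the result, by~\eqref{eq:w}. There are $O(L^2)$ states, each holding a polynomial of degree at most $L$.
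\end{proof}

\begin{remark}[Comparison with verification]\label{rem:verify}
Suppose that a protocol may reject, and consider two requirements, each to hold with probability at least $2/3$. Against an honest computer it returns an answer within $\epsilon$. Against every attacker it rejects or returns an answer within $\epsilon$. Under Assumption~\ref{as:large}, such a protocol needs $n\ge c\epsilon^{-2}$. To see this, let $b$ vanish outside a uniformly random $\lceil9\epsilon N_1\rceil\times\lceil9\epsilon M_1\rceil$ submatrix of ones, so that $g(d(b))\ge3\epsilon$. Let the attacker behave as an honest computer would on the zero matrix. The sensor sees a nonzero entry with probability at most $Cn\epsilon^2$, and otherwise behaves as it does on the zero matrix.
\end{remark}

\section{A Special Case: Bounded Exposure}\label{sec:exposure}

By~\eqref{eq:aligned}, any damage that the attacker does to the sensor in Algorithm~\ref{algo} raises its own cost by the same amount. An attacker who accepts that cost can do a great deal of damage, because the local estimator above has a very large variance. We show that this is unavoidable. Define the \emph{exposure} of a protocol by
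\[
\Gamma(\Pi)=\sup_{d\in\mathcal D}J_D(\sigma_0).
\]
It is a lower bound on the worst-case cost against arbitrary attackers.

\begin{theorem}[Sample size and exposure]\label{thm:exposure}
Let $g$ be either computation of Section~\ref{sec:eig}, and let Assumption~\ref{as:large} hold. If a protocol retains $n\ge1$ entries, at positions determined by the coins, and has risk at most $\epsilon^2$, then
\[
n\ge\frac{c\,\epsilon^{-4}}{\ln^4\big(2+\Gamma(\Pi)/\epsilon^2\big)} .
\]
\end{theorem}

The proof uses a chi-square bound and the difficulty of approximating $|s|$ by polynomials, as in the theory of nonsmooth functional estimation~\cite{CL}.

\begin{proof}
Use the embedding of Section~\ref{sec:nec}. Let $u\in\{-1,1\}^{N_1}$ and $v\in\{-1,1\}^{M_1}$ be uniform and independent. Given $u,v$ and $s\in[-1,1]$, let the entries $b_{ij}$ be independent signs with means $su_iv_j$. Write $\E_s$ for the expectation over $u,v,b$ and the coins.

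A matrix of this size with independent, centered entries bounded by $2$ has expected squared operator norm at most $C(N_1+M_1)$~\cite[Theorem 4.4.5]{Ver}. Apply this to $b-suv^T$. By~\eqref{eq:embed} and Assumption~\ref{as:large},
\[
\E_s\big(g(d(b))-\theta|s|\big)^2\le C(1/N_1+1/M_1)\le\epsilon^2 .
\]
Let $\psi(s)=\E_sY_0$. Part 2 of Theorem~\ref{thm:value} gives
\begin{equation}\label{eq:abs}
\big|\psi(s)-\theta|s|\big|\le2\epsilon\qquad(-1\le s\le1).
\end{equation}
We also have $(\E_0Y_0^2)^{1/2}\le\sqrt\Gamma+\epsilon$.

Given the coins, $Y_0$ depends on the entries of $b$ in a set $I$ of at most $n$ positions. Hence $\psi(s)=\E_0[Y_0\ell_s]$, where
\[
\ell_s=\E_{u,v}\prod_{(i,j)\in I}(1+su_iv_jb_{ij}).
\]
This defines $\psi$ as a polynomial for complex $s$. Let $A$ be the indicator matrix of $I$, and let $|s|\le\rho:=(2n)^{-1/4}$. For fixed coins,
\[
\E_0|\ell_s|^2=\E_{u,v}\prod_{(i,j)\in I}(1+|s|^2u_iv_j)\le\E_{u,v}\exp(|s|^2u^TAv).
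\]
The last exponential has a power series in $u,v$ with nonnegative coefficients. Its mean can therefore only increase if the signs are replaced by standard Gaussian variables. Since $\tr AA^T\le n$,
\[
\E_0|\ell_s|^2\le\det(\mathrm{Id}-|s|^4AA^T)^{-1/2}\le(1-|s|^4n)^{-1/2}\le\sqrt2 .
\]
By the Cauchy--Schwarz inequality, $|\psi(s)|\le2(\sqrt\Gamma+\epsilon)$ on the disc $|s|\le\rho$.

Let $j=\lceil\log_2(2+2\sqrt\Gamma/\epsilon)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\psi$ of degree $j$ is within $\epsilon$ of $\psi$ on $[-\rho/2,\rho/2]$. By~\eqref{eq:abs}, it is within $3\epsilon$ of $\theta|s|$ there. A theorem of Bernstein states that a polynomial of degree $j\ge1$ has uniform error at least $ca/j$ in approximating $|s|$ on $[-a,a]$; see~\cite{CL,DL}. Hence $\rho\le Cj\epsilon$, which is the claim.
\end{proof}

\begin{corollary}[Unaided sensor and convex fusion]
Under the hypotheses of Theorem~\ref{thm:exposure}, the following hold.
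\begin{enumerate}
\item A sensor that ignores the computer needs $n\ge c\epsilon^{-4}$.
\item Suppose that $\yf=\alpha\hat y+(1-\alpha)\bar y$, where $\bar y$ is one of the attacker's messages, $\alpha\in[0,1]$ is chosen by any rule, and $|\hat y|\le\epsilon^{-a}$ for a fixed $a\ge0$. Then $n\ge c_a\epsilon^{-4}\ln^{-4}(1/\epsilon)$, where $c_a>0$ depends only on $a$.
\item If $n\le\epsilon^{-4+\eta}$ with $\eta>0$, then $\Gamma\ge\epsilon^2\big(\exp(c\epsilon^{-\eta/4})-2\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\Gamma=\risk\le\epsilon^2$. In the second, $|Y_0|\le\epsilon^{-a}$ and $|g|\le1$, so $\Gamma\le(1+\epsilon^{-a})^2$. The third is a rearrangement of the theorem.
\end{proof}

The first item recovers the known exponent for non-adaptive sampling~\cite{SW}. The second shows that no way of choosing the weight $\alpha$, iterative or otherwise, improves that exponent for all targets when the local estimate is polynomially bounded.

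\section{Conclusion and Future Directions}\label{sec:conclusion}

For a sensor that can commit, facing an attacker with a quadratic cost and an unrestricted target, the value of the trusted computation game is the squared minimax bias. With $n$ retained entries it is a squared approximation error of degree $n$. For the maximum eigenvalue of a large bounded matrix, this lowers the sample size from $\epsilon^{-4}$ to $\epsilon^{-3/2}$, up to logarithmic factors, at the unavoidable price of a large exposure.

Several questions remain. The logarithmic factors in Theorem~\ref{thm:eig} do not match, and we have not determined the least exposure for each sample size between the two extremes. Eigenvectors and matrix factorizations are covered by Corollary~\ref{cor:degree} once a unique output is specified, but we do not know their approximation errors. Finally, it would be useful to know how much of the saving survives when the sensor cannot commit.

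\end{document}
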